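\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\st}{\mathsf{t}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On ranks and spectra of optimal solutions to semidefinite relaxations for Gaussian tensors}
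\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best rank-one approximation of an even-order conjugate partial-symmetric (CPS) or real symmetric tensor is often computed from a semidefinite relaxation. In small random experiments its optimal solution is nearly always rank-one. We determine this solution in high dimension. For a Gaussian tensor of fixed order $2d\ge4$ and dimension $n\to\infty$, with probability tending to one, every optimal solution has rank $(\rho+o(1))N$. Here $N\asymp n^d$ is the size of the relaxation and $\rho\in[1/2,1)$ is explicit. The eigenvalues follow a truncated semicircle law, and all nearly optimal solutions are close to one matrix in nuclear norm. For fourth-order CPS tensors the rank is $(1/2+o(1))n^2$, and the nonzero eigenvalues follow a quarter-circle law. The proof rests on a rigidity inequality for the optimality conditions and on a sampling bound for large eigenvalues.

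\medskip
\noindent{\bf Keywords:} conjugate partial-symmetric tensor, rank-one approximation, semidefinite relaxation, rank, semicircle law

\medskip
\noindent{\bf Mathematics Subject Classification:} 15A69, 90C22, 60B20, 46L54
\end{abstract}

\section{Introduction}

Conjugate partial-symmetric (CPS) tensors~\cite{JLZ} represent real-valued complex forms, in the way that Hermitian matrices represent real-valued quadratic forms. Their best rank-one approximation amounts to maximizing such a form over the sphere. Fu, Jiang and Li~\cite{FJL} found a matricization that detects rank-one CPS tensors and used it to relax this problem to a semidefinite program (SDP). The real symmetric counterpart had been studied by Jiang, Ma and Zhang~\cite{JMZ} and by Nie and Wang~\cite{NW}. A rank-one solution of the SDP solves the tensor problem, so the experiments in these papers record the rank. For Gaussian fourth-order CPS tensors, \cite{FJL} reports rank one in all trials with $n\le10$, in 99\% for $n=12$, and in 82\% for $n=15$. It also proposes to study whether perturbing the tensor restores rank one.

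Earlier theory mainly concerns the optimal value. Hopkins, Shi and Steurer~\cite{HSS} and Bhattiprolu, Guruswami and Lee~\cite{BGL} estimated its order for random real tensors. Their bounds show that the relaxation is not tight for large $n$, but do not describe its solution. Szwagier, Mai and Goulart~\cite{SMG} proved a semicircle law for the unfolding of a Gaussian symmetric tensor. For SDPs with Gaussian constraints, Amelunxen and B\"urgisser~\cite{AB} obtained the distribution of the optimal rank; see also the recent preprint~\cite{ORS} on rank and stability of random SDPs. In the tensor problem only the objective is random. The constraints are deterministic and far from generic, and they admit many rank-one points.

Recently Potechin and Xu~\cite{PX} found the sharp constant for the Lov\'asz number of a random graph, and the ellipsoid fitting threshold was settled in~\cite{CPTX,KS,MW}. We borrow from~\cite{PX,CPTX} the idea of building a certificate as the positive part of a recursively corrected semicircular matrix. Such a construction produces one nearly optimal point. By itself it does not determine the rank of an optimal point, which could lie far away or be concentrated on a few eigenvectors.

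In this paper we exclude both possibilities for Gaussian CPS and real symmetric tensors of any fixed order $2d\ge4$. As $n\to\infty$, we obtain the asymptotic rank, the limiting spectrum and the stability of the optimal solutions (Theorem~\ref{thm:main}). There are two main steps. The first is a rigidity inequality: up to scale, the linear optimality conditions have only one approximate solution. The second controls large eigenvalues, by showing that a positive semidefinite matrix with tensor symmetries can be partly recovered from a few Gaussian samples. Both steps apply to the primal and to the dual program, and complementary slackness then gives the rank.

Section~\ref{sec:prep} sets up the model and states the theorem. Section~\ref{sec:semi} constructs the candidate solution. Section~\ref{sec:rigid} proves the two main estimates, and Section~\ref{sec:rank} completes the proof and discusses its consequences.

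\section{Preparations}\label{sec:prep}

The integer $d\ge2$ is fixed and $n\to\infty$. Constants do not depend on $n$. An event holds with high probability (w.h.p.) if its probability tends to one. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. Eigenvalues $\lambda_j$ are listed in decreasing order, and a subspace is identified with its orthogonal projection.

\subsection{Matricization and semidefinite relaxation}

We view an $n^d\times n^d$ matrix as a tensor with $d$ row legs and $d$ column legs. Two cases are treated together.
\begin{itemize}
\item In the \emph{CPS case}, fix $d_1,d_2\ge1$ with $d_1+d_2=d$, and put $v_x=\bar x^{\otimes d_1}\otimes x^{\otimes d_2}$ for $x\in\C^n$. Each leg of $v_xv_x^*$ carries $x$ or $\bar x$, which we call its type. Let $\Sigma$ be the group of leg permutations that preserve types.
\item In the \emph{real case}, put $v_x=x^{\otimes d}$ for $x\in\R^n$, and let $\Sigma$ consist of all leg permutations.
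\end{itemize}
Let $L$ be the real space of Hermitian $\Sigma$-invariant matrices. These are the matricized CPS or real symmetric tensors. Let $H$ be the complex span of the $v_x$, with projection $\Pi$ and dimension $N\asymp n^d$. For $G\in L$, the relaxation of $\max_{\|x\|=1}v_x^*Gv_x$ is
\begin{equation}\label{eq:sdp}
\val(G)=\max\{\tr(GX): X\in L,\ X\succeq0,\ \tr X=1\}.
\end{equation}
With $d_1=\lceil d/2\rceil$ this is the SDP of~\cite{FJL}. In the real case it is that of~\cite{JMZ,NW}.

Let $\Sigma_0\subset\Sigma$ consist of the permutations that preserve or exchange the two sides (rows and columns). The other elements of $\Sigma$ are called \emph{mixing}. Define
\[
P=\frac1{|\Sigma|}\sum_{\sigma\in\Sigma}\sigma,\qquad
R=\frac1{|\Sigma|}\sum_{\sigma\in\Sigma\setminus\Sigma_0}\sigma,\qquad
\alpha=\frac{|\Sigma_0|}{|\Sigma|}.
\]
In the real case $\alpha=2\binom{2d}{d}^{-1}$. In the CPS case $\alpha=\binom d{d_1}^{-2}$ if $d_1\ne d_2$, and twice this if $d_1=d_2$. In all cases $\alpha\le1/2$.

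A matrix $A$ is $\Sigma_0$-invariant exactly when $A=\Pi A\Pi$ and $A$ is fixed by the exchange of sides, if $\Sigma_0$ contains one. This exchange reverses products, so powers of $A$ are again $\Sigma_0$-invariant. For such matrices $PA=\alpha A+RA$.

We put $\tau=N^{-1}\tr$ and $|A|=\tau(A^*A)^{1/2}$. Distances and Lipschitz constants refer to $|\cdot|$.

\subsection{Traceless part and duality}

A \emph{contraction} is $n^{-1/2}$ times the trace over two legs, which must have opposite types in the CPS case. Let $\Delta$ be the contraction on $H$, and let $\Pi_0$ project onto $H_0=\ker\Delta$. This is a space of spherical harmonics of dimension $N-o(N)$. It is irreducible under $U(n)$ in the CPS case and under $O(n)$ in the real case. Equivariance will refer to these groups, whose actions commute with $\Sigma$.

On polynomials, $\sqrt n\Delta$ is a constant multiple of the Laplacian, and its adjoint is a constant multiple of multiplication by $\|x\|^2$. Their commutation relation gives
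\begin{equation}\label{eq:lap}
\Delta^*\Delta\succeq c(\Pi-\Pi_0),\qquad c>0.
\end{equation}
Let $J=P\Pi/\alpha\in L$. Group the pairings of legs in $P\Pi$ by the number of pairs among the rows. This gives $J=\Pi+\sum_{i\ge1}c_in^i(\Delta^i)^*\Delta^i$ with constants $c_i>0$. Hence
\begin{equation}\label{eq:J}
J\succeq\Pi+cn(\Pi-\Pi_0),\qquad \Pi_0J\Pi_0=\Pi_0,\qquad \tau(J)\to1,\qquad |J|\le1/\alpha .
\end{equation}
In particular~\eqref{eq:sdp} is strictly feasible on $H$. By duality and averaging, there is a $\Sigma_0$-invariant \emph{dual solution} $Y$ with
\begin{equation}\label{eq:dual}
Y\succeq0,\qquad PY=\val(G)P\Pi-G,\qquad XY=0\ \text{ for every optimal }X.
\end{equation}

\begin{definition}
A $\Sigma_0$-invariant matrix $X\succeq0$ is admissible, with constant $C_0$, if
\[
\tau(X)\le C_0,\qquad \tau((\Pi-\Pi_0)X)\le C_0/n,\qquad \|\Pi_0(X-\omega RX)\Pi_0\|\le C_0
\]
for $\omega=1/(1-\alpha)$ or $\omega=-1/\alpha$.
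\end{definition}

If $X$ is feasible for~\eqref{eq:sdp}, then $NX$ is admissible, because $PX=X$ and $\tr(\Delta^*\Delta X)=1/n$. If $\|G\|=O(1)$, then $Y$ is admissible too. This follows from~\eqref{eq:J}, \eqref{eq:dual} and
\begin{equation}\label{eq:JY}
\tau(JY)=\val(G)\tau(J)-\tau(JG).
\end{equation}

\subsection{Gaussian tensors and the main result}

From now on $G$ is a standard Gaussian vector of $L$, for the Frobenius inner product, multiplied by $\varsigma=(N/\dim L)^{1/2}$. Thus $\E|G|^2=1$, and $n^d\varsigma^2$ has a positive limit. Up to scale, this is the random model of~\cite{FJL}.

We use Gaussian concentration and isoperimetry~\cite{Le}. A $1$-Lipschitz real function of $G$ deviates from its mean by $t$ with probability at most $2e^{-cN^2t^2}$. By a net argument, a centered Lipschitz matrix function $A(G)$ satisfies
\begin{equation}\label{eq:net}
\Pr(\|A\|>C)\le e^{-N},\qquad \E\|QAQ\|\le C\sqrt{\dim Q/N}
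\end{equation}
for every fixed subspace $Q$. Lipschitz scalar functions act as Lipschitz maps on Hermitian matrices. By Schur's lemma, the mean of an equivariant matrix on $H_0$ is a multiple of $\Pi_0$.

Let $\mu$ be the semicircle law $\frac1{2\pi}\sqrt{4-x^2}\,dx$. Define $\theta\in[0,2)$ and the related quantities by
\[
\int x(x-\theta)_+\,d\mu=\alpha,\qquad f_+(x)=(x-\theta)_+,\qquad f_-(x)=(\theta-x)_+,\qquad m_\pm=\int f_\pm\,d\mu,
\]
\[
\rho=\mu([-2,\theta]),\qquad \kappa=\sqrt{\frac{(1-\alpha)m_+}{\alpha m_-}}.
\]

\begin{theorem}\label{thm:main}
Fix $d\ge2$, and let $G$ be a Gaussian CPS or real symmetric tensor as above. The following hold w.h.p.\ as $n\to\infty$.
\begin{enumerate}
\item[(i)] Every optimal solution $X$ of~\eqref{eq:sdp} has $\rank X=(\rho+o(1))N$.
\item[(ii)] Uniformly over optimal $X$, the empirical spectral distribution of $NX$ on $H$ converges to the law of $f_-(x)/m_-$ with $x\sim\mu$. Moreover $\val(G)=\kappa+o(1)$.
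\item[(iii)] There is a matrix $\bar X=\bar X(G)$ with the following property. For each $\varepsilon>0$ there is a constant $\delta>0$ such that every feasible $X$ with $\tr(GX)\ge\val(G)-\delta$ satisfies $\|X-\bar X\|_*\le\varepsilon$.
\end{enumerate}
\end{theorem}

We record some identities for the proof. Let $U_j$ be the orthonormal polynomials of $\mu$, so that $xU_j=U_{j+1}+U_{j-1}$. Put $\beta_+=\alpha$, $\beta_-=1-\alpha$, $a=\alpha(1-\alpha)$ and $b=(m_+m_-/a)^{1/2}$. Since $f_+-f_-=x-\theta$ and $f_+f_-=0$, we have
\begin{equation}\label{eq:g}
f_\pm=m_\pm\pm\beta_\pm x+g,\qquad g=\sum_{j\ge2}g_jU_j,\qquad b^2+\frac1a\sum_jg_j^2=1,\qquad \kappa=\frac{m_+}{\alpha b}=\frac{(1-\alpha)b}{m_-}.
\end{equation}

\begin{lemma}\label{lem:strict}
One has $\sum_jjg_j^2<a$ and $\mu(\{f_\pm>0\})^2<\beta_\pm$.
\end{lemma}
\begin{proof}
Let $\phi(x,y)=(f_+(x)-f_+(y))/(x-y)$. The divided difference of $U_j$ is $\sum_{i+k=j-1}U_i(x)U_k(y)$. Approximate $f_+$ by polynomials with uniformly bounded derivatives. We find that the coefficient of $U_i(x)U_k(y)$ in $\phi$ is the coefficient of $U_{i+k+1}$ in $f_+$. So, with respect to $\mu\otimes\mu$, we have $\int\phi=\alpha$ and $\int\phi^2=\alpha^2+\sum_jjg_j^2$. Now $\phi=1$ if $x,y>\theta$, $\phi=0$ if $x,y<\theta$, and $0<\phi<1$ almost everywhere else. All three inequalities follow.
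\end{proof}

\section{Tensor networks and a semicircular fixed point}\label{sec:semi}

This section constructs a matrix $W$ for which $\bar X$ will be a multiple of $f_-(W)$. Our networks play the role of the graph matrices in~\cite{PX}. Representing semicircular elements by creation operators is due to Voiculescu~\cite{VDN}; matrices with bosonic entries appear in~\cite{Sh}.

\subsection{Prime networks}

A \emph{network} is a graph with $2d$ labelled half-edges at each vertex. Of all its half-edges, $2d$ are labelled as legs and the rest are paired into edges. Placing a $\Sigma$-invariant tensor $Z$ at each vertex and summing over the edges gives a matrix $\Gamma(Z)$. Products and leg permutations of networks are again networks.

A network is \emph{prime} if it is a single vertex, or if it equals $\sigma(S_1\cdots S_k)$ with $k\ge2$, $\sigma$ mixing and all $S_i$ prime.

For a vertex set $U$, let $\partial U$ count the half-edges at $U$ that are not on an edge inside $U$. Call $U$ \emph{tight} if $\partial U=2d$. If $U$ carries $o$ legs, then
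\begin{equation}\label{eq:comp}
\partial(U^c)=\partial U+2d-2o.
\end{equation}

\begin{lemma}\label{lem:cut}
Let $U$ be a nonempty vertex set in a product $S_1\cdots S_k$ of primes.
\begin{enumerate}
\item[(i)] $\partial U\ge2d$. If $U$ is tight, then each nonempty $U\cap S_i$ is tight.
\item[(ii)] If $k\ge2$ and $U$ is tight and carries both a row leg and a column leg, then $U^c=\emptyset$.
\item[(iii)] If $k=1$ and $U$ is tight and carries all legs of one side, then $U^c=\emptyset$.
\end{enumerate}
\end{lemma}
\begin{proof}
Leg permutations do not affect $\partial U$. Suppose $U=U_1\cup U_2$ meets both factors of a product $\Gamma_1\Gamma_2$. Then $\partial U=\partial U_1+\partial U_2-2e$, where $e\le d$ counts the edges between $U_1$ and $U_2$. By induction $\partial U\ge2d$, with equality only if both $U_i$ are tight and $e=d$. This proves (i).

In (ii), each $U_i$ is therefore tight and carries more than $d$ legs of $\Gamma_i$. By~\eqref{eq:comp} and (i), it is all of $\Gamma_i$. Part (iii) follows from (ii) and the definition of a mixing permutation.
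\end{proof}

Let $\cS_0$ be the smallest real space of matrix polynomials that contains $Z$ and contains $RF^k:=R(F^k)$ whenever $F\in\cS_0$ and $k\ge2$. Each $F\in\cS_0$ is a combination of primes, is $\Sigma_0$-invariant, and satisfies $F(Z^*)=F(Z)^*$. The Wick ordering~\cite{Ja} of a network is
\[
\widehat\Gamma(G)=\E_{G'}\Gamma(G+\mathrm iG'),
\]
where $G'$ is an independent copy of $G$. For $F\in\cS_0$ we put $W_F=\Pi_0\widehat F\Pi_0$, a Hermitian matrix on $H_0$.

\begin{lemma}\label{lem:lip}
If $\Gamma$ is a product of primes, then $\E\widehat\Gamma=0$, and $\E\|\widehat\Gamma-A\|\to0$ for some equivariant Lipschitz function $A(G)$.
\end{lemma}
\begin{proof}
The law of $Z=G+\mathrm iG'$ is invariant under phases, so every network has mean zero at $Z$. Define $\Gamma^\flat$ by the same recursion as $\Gamma$, but project each factor onto an operator norm ball of large constant radius before multiplying. Then $\Gamma^\flat$ is equivariant and Lipschitz.

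Suppose inductively that $\Gamma^\flat(Z)=\Gamma(Z)$ outside probability $O(e^{-N})$. Both have polynomially bounded second moments, so $\E\|\Gamma^\flat-\Gamma\|\to0$. By~\eqref{eq:net}, $\|\Gamma^\flat\|\le C$ outside probability $e^{-N}$. The next projection is then inactive, and the induction continues. Take $A=\E_{G'}\Gamma^\flat$.
\end{proof}

\subsection{Creation operators}

We need inequalities that hold for all matrices, including those that depend on $G$. It is enough to test them on polynomials of low degree.

\begin{lemma}\label{lem:transfer}
Let $A(G)$ be Hermitian of size $n^{O(1)}$, with polynomial entries of bounded degree. Let $\varepsilon,C>0$. Suppose that $-\varepsilon\le\E\,u^*Au\le C$ for all polynomial vectors $u(G)$ of degree at most $\log^2n$ with $\E\,u^*u=1$. Then $A\succeq-2\varepsilon I$ w.h.p.
\end{lemma}
\begin{proof}
Multiplication by $C-A$, compressed to these polynomials, has norm at most $C+\varepsilon$. Apply its $p$-th power to constant vectors, where $p\asymp\log^2n$ is small enough that the compression has no effect. This gives $\E\tr(C-A)^{2p}\le n^{O(1)}(C+\varepsilon)^{2p}$. Markov's inequality finishes the proof.
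\end{proof}

Fix a free ultrafilter on the integers. Consider sequences $u=(u_n)$ of matrix polynomials in $G$, of degree $O(\log^2n)$ and with $\E|u_n|^2$ bounded. Give them the inner product $\lim\E\tau(u_n^*u_n')$. Removing null sequences and completing gives a Hilbert space $\cH$, whose norm we also denote by $|\cdot|$. An inequality between bounded quadratic forms that holds in $\cH$ for every ultrafilter holds up to $o(1)$ for finite $n$, so Lemma~\ref{lem:transfer} applies to it.

We use the following closed subspaces:
\[
\cH_0=\Pi_0\cH\Pi_0,\qquad \cT=\{u\in\cH_0:\text{all contractions of }u\text{ vanish}\},\qquad \cV=\cH_0\ominus\cT.
\]
By~\eqref{eq:lap}, an element $u=\Pi u\Pi$ lies in $\cH_0$ exactly when its contractions within either side vanish. Let $\cC\subset\cV$ be the closure of the elements $c(G)\Pi$ with $c$ scalar, and let $P_{\cC}$ be its projection.

Write $G=A^++(A^+)^*$, where the entries of $A^+$ are commuting creation operators on Gaussian polynomials. For multi-indices $I,I'$ they satisfy
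\begin{equation}\label{eq:ccr}
[(A^+_I)^*,A^+_{I'}]=\frac{\varsigma^2}{|\Sigma|}\sum_{\sigma\in\Sigma}\delta_{I',\sigma I}.
\end{equation}
Let $\ell(\Gamma)$ and $r(\Gamma)$ be left and right multiplication by $\Gamma(A^+)$. Every $\ell(\Gamma)$ commutes with every $r(\Gamma')$, and $\ell(\Gamma)I=r(\Gamma)I=\widehat\Gamma$.

\begin{lemma}\label{lem:fock}
Let $F,F'\in\cS_0$ and $\st,\st'\in\{\ell,r\}$, and let $\sigma$ be mixing. The operators $\st(F)$ are bounded and map $\cH_0$ into $\cT$. With adjoints followed by projection onto $\cH_0$, the following hold on $\cH_0$.
\begin{enumerate}
\item[(a)] Left and right multiplication by $W_F$ equal $\ell(F)+\ell(F)^*$ and $r(F)+r(F)^*$. The range of $\st(F)$ is orthogonal to $c(G)M$ whenever $M$ is deterministic.
\item[(b)] The limit $\langle F,F'\rangle=\lim\E\tau(\widehat F\widehat{F'})$ exists, and
\[
\st(F)^*\st(F')=\langle F,F'\rangle,\qquad \ell(F)^*r(F')=r(F')\ell(F)^*+\langle F,F'\rangle P_{\cC}.
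\]
\item[(c)] $\st(F)\cT$ is orthogonal to $\sigma\st'(F')\cT$.
\item[(d)] The range of $\st(F)^*\sigma\st'(Z)$ lies in $\cV$. For $k\ge2$, the range of $\st(F)^*\sigma\st'(RF^k)$ lies in $\cV+\st(F)^{k-1}\cV$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Norms of diagrams.} Each operator below is a finite sum of normally ordered terms whose coefficients are products of Kronecker deltas. Call the input legs and the annihilated half-edges incoming. Call the output legs and the created half-edges outgoing. On polynomials of degree $O(\log^2n)$, the norm of a term is at most $(\log n)^{O(1)}$ times the norm of its coefficient, viewed as a matrix from incoming to outgoing indices. A delta contributes $1$ if it joins an incoming to an outgoing index, and $\sqrt n$ otherwise. A closed loop contributes $n$.

For a prime $S$ multiplying $u$, call its legs \emph{inner} if they are attached to $u$ and \emph{outer} otherwise.

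\emph{Proof of (a).} Multiplication by $\widehat S$ is a sum over vertex sets $U$, where $U$ is created and $U^c$ is annihilated. The coefficient has norm $O(n^{(d-q)/2})$, where $q$ counts the edges between $U$ and $U^c$, the outer legs at $U^c$ and the inner legs at $U$. Suppose $U$ and $U^c$ are nonempty. By Lemma~\ref{lem:cut}(i) at least $d$ edges join them, with equality only if $U$ is tight. Part (iii) of that lemma then gives $q>d$. So only pure creation and pure annihilation survive.

The coefficient of $c\mapsto\st(S)^*(cM)$ has norm $O(n^{-d/2}\|M\|)$. This is negligible compared with the Frobenius norm of $M$.

\emph{Surviving terms.} Consider $\st(S)^*\pi\st'(S')$ for primes $S,S'$ and $\pi\in\Sigma$. Call the legs of $\pi\st'(S')u$ the middle legs, and let $j$ of them be outer for both primes. By~\eqref{eq:ccr}, normal ordering gives a sum over matchings of a set $U\subset S$ with a set $U'\subset S'$, together with type-preserving matchings of their half-edges.

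Call the edges and outer legs of $S'$ \emph{cups}, and those of $S$ \emph{caps}. There are $d$ of these per vertex. So the scalar factor of a term is a convergent constant times $n^{-1/2}$ for each cup and cap. Cups and caps link into alternating paths. A closed path contributes $n$, an open path of odd length $\sqrt n$, and an open path of even length $1$. A term is therefore negligible unless
\begin{equation}\label{eq:rule}
\text{a cup and a cap with one common end have both ends in common.}
\end{equation}
The same count shows that a contraction of $\st(S)u$ involving an outer leg is negligible. Hence $\st(F)\cH_0\subset\cT$, once boundedness is established below.

Assume~\eqref{eq:rule} and $U\ne\emptyset$. The latter is automatic if $j>0$, because common outer legs must be matched. Let $i$ and $i'$ count the inner legs at $U$ and $U'$. An edge from $U$ to $S\setminus U$ must be matched to an inner leg of $S'$. Thus
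\[
\partial(S\setminus U)\le i'+(d-j)+(d-i).
\]
If $i\ge i'$, Lemma~\ref{lem:cut} forces $U=S$, by (i) when $j>0$ and by (i) and (iii) when $j=0$. Call such a term \emph{direct}. Every other surviving term with $U\neq\emptyset$ is the adjoint of a direct term, with the two primes exchanged.

In a direct term, the $d-j$ remaining outer legs of $S$ are matched to inner legs of $S'$. Each of them contracts a row leg of $u$ with a column leg. Every edge of $S$ is matched either to an edge of $S'$ or to two inner legs of $S'$. Suppose $x$ edges are of the second kind. Then $\partial U'\le2d+2x$, and $U'$ carries at least $d+2x$ legs.

If $x>0$, then~\eqref{eq:comp} forces $U'=S'$. No creation or annihilation operator remains, so the term is bounded. It vanishes on $\cH_0$, since it contracts two legs on one side of $u$. If $x=0$, then $U'$ is a tight copy of $S$.

\emph{Proof of boundedness and (b).} If $j=d$, then $U'$ carries all outer legs of $S'$, so $U'=S'$ by Lemma~\ref{lem:cut}(iii). All surviving terms are then bounded, and hence so is $\st(S)$. The terms with $x=0$ permute legs of equal type on one side, and so act on $\cH_0$ as convergent scalars.

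For $\ell(S)^*r(S')$ we have $j=0$. The empty matching gives $r(S')\ell(S)^*$. In a direct term $U'$ carries all inner legs, so again $U'=S'$, and the term is a multiple of $\tau(u)\Pi$. Evaluating at $u=\Pi$ identifies the constants in (b).

\emph{Proof of (c) and (d).} Now $0<j<d$. Take a direct term with $x=0$ and $U'\ne S'$, and write $S'=\sigma'(S_1\cdots S_k)$. The outer legs of $S$ correspond to $d$ legs at $U'$. By Lemma~\ref{lem:cut}(ii), these are the row legs of $S_1$ or the column legs of $S_k$. In the first case $U'\cap S_1$ is tight and carries these legs. Applying Lemma~\ref{lem:cut}(iii) in $S_1$ and in $U'\cong S$ gives $U'=S_1$. In the second case, likewise, $U'=S_k$.

A direct term with $x=0$ therefore acts as follows. It contracts $d-j$ row--column pairs of $u$ and inserts $d-j$ normalized deltas between rows and columns. This gives a matrix $\xi$. If $U'=S'$, the output is $\xi$. Otherwise the output is $\st(\Gamma)\xi$, where $\Gamma$ is $S_2\cdots S_k$ or $S_1\cdots S_{k-1}$, relabelled by an element of $\Sigma_0$. In particular the term is bounded.

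We have $\Pi\xi\Pi\in\cV$. Indeed, a contraction within one side of $\xi$ either meets an inserted delta at one end, or is a contraction within one side of $u$. The inserted deltas make $\xi$ orthogonal to $\cT$.

So direct terms vanish on $\cT$, and their adjoints have range orthogonal to $\cT$. This proves (c) and the first part of (d). For the second part, note that $\xi$ and the scalar factor do not depend on the unmatched primes. Summing over those primes replaces $\Gamma$ by the $\Sigma_0$-invariant polynomial $F^{k-1}$.
\end{proof}

\subsection{The fixed point}

Let $\cS$ be the Hilbert completion of $\cS_0$ for the form in Lemma~\ref{lem:fock}(b). The operators $\ell(F)$ and $r(F)$ extend continuously to $\cS$, and they are isometries for unit $F$.

Let $w,w'$ be $\Sigma_0$-invariant sums of vectors from the spaces $\st(F)\cT$. Part (c) gives $\langle w,Rw'\rangle=0$. Since $P=\alpha+R$ is a projection on $\Sigma_0$-invariant vectors, it follows that
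\begin{equation}\label{eq:RR}
\langle Rw,Rw'\rangle=a\langle w,w'\rangle.
\end{equation}
Take $w=\ell(F)^j\Pi$, and use $PG=G$. For $j,k\ge2$ we obtain
\[
\langle RF^j,RF'^k\rangle=a\,\delta_{jk}\langle F,F'\rangle^j,\qquad \langle Z,RF^j\rangle=0.
\]
By~\eqref{eq:g}, the map $\Phi(F)=-bZ-a^{-1}\sum_jg_jRF^j$ thus preserves the unit sphere of $\cS$. Moreover,
\[
1-\langle\Phi(F),\Phi(F')\rangle=\frac1a\sum_jg_j^2\bigl(1-\langle F,F'\rangle^j\bigr)\le\frac{\sum_jjg_j^2}{a}\bigl(1-\langle F,F'\rangle\bigr).
\]
By Lemma~\ref{lem:strict}, $\Phi$ is a strict contraction. Its fixed point $F_*$ satisfies
\begin{equation}\label{eq:fix}
\sum_jg_jRF_*^j=-a(F_*+bZ),\qquad \langle F_*,RF_*^j\rangle=-g_j.
\end{equation}

For $F\in\cS_0$, Lemmas~\ref{lem:transfer} and~\ref{lem:fock} give $\|W_F\|\le2\langle F,F\rangle^{1/2}+o(1)$ w.h.p. For unit $F$, the recursion for $U_j$ gives
\begin{equation}\label{eq:cheb}
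U_j(W_F)=\ell(F)^j\Pi=\widehat{F^j}\quad\text{in }\cH.
\end{equation}
Applying $P_{\cC}$ shows that the spectral distribution of $W_F$ tends to $\mu$ in probability.

Choose unit vectors $F_i\in\cS_0$ tending to $F_*$, and set $W=W_{F_{i(n)}}$ with $i(n)\to\infty$ slowly enough. Then w.h.p.\ $\|W\|\le2+o(1)$, the spectral distribution of $W$ tends to $\mu$, and $\|W-W_{F_i}\|$ is arbitrarily small for large fixed $i$. Functions of $W$ are taken on $H_0$ and extended by zero. Lemma~\ref{lem:lip} yields the following property.
\begin{quote}
(A) For each $\varepsilon>0$, the matrices $f_\pm(W)$ are w.h.p.\ within $\varepsilon$, in operator norm, of Hermitian equivariant $C_\varepsilon$-Lipschitz functions of $G$ with values on $H_0$.
\end{quote}

\section{Rigidity and large eigenvalues}\label{sec:rigid}

Put $P_+=P$ and $P_-=1-P$. The lower sign will refer to the primal program and the upper sign to the dual.

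\subsection{Rigidity of the optimality conditions}

\begin{theorem}\label{thm:rigid}
There is a constant $C$, depending only on $\alpha$, with the following property. Fix $\varepsilon>0$ and deterministic matrices $M=M_n$ with $|M|\le1$. Then w.h.p., for all Hermitian $\Sigma_0$-invariant $D$ on $H_0$ and all scalars $c,c'$,
\[
\dist(D,\R f_\pm(W))\le C\bigl(|f_\mp(W)D|+|P_\pm D-cM-c'G|\bigr)+\varepsilon(|D|+|c|+|c'|).
\]
\end{theorem}
\begin{proof}
We first work in $\cH$, where $c$ and $c'$ are scalar polynomials and $D\in\cH_0$ is $\Sigma_0$-invariant. Write $\ell=\ell(F_*)$, $r=r(F_*)$, $\beta=\beta_\pm$ and
\[
\eta=|f_\mp(\ell+\ell^*)D|+|f_\mp(r+r^*)D|+|P_\pm D-cM-c'G|.
\]
Let $\cU$ be the closed span of the spaces $\ell^ir^j\cV$, and let $\cF$ be the closed span of the spaces $\ell^j\cC=r^j\cC$. Both $\ell^*$ and $r^*$ vanish on $\cV$. By Lemma~\ref{lem:fock}(b), the decomposition
\[
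\cH_0=\cN\oplus\cU_1\oplus\cF,\qquad \cN=\cH_0\ominus\cU,\quad \cU_1=\cU\ominus\cF,
\]
reduces $\ell$ and $r$. On the first two summands $\ell^*$ commutes with $r$. The exchange of sides, when present, preserves the summands and exchanges $\ell$ with $r$. All test vectors below are therefore $\Sigma_0$-invariant.

Let $\cW=\ell\cT+r\cT$. It is orthogonal to $cM$ and $c'G$ by Lemma~\ref{lem:fock}(a),(b). So for $\Sigma_0$-invariant $w\in\cW$,
\begin{equation}\label{eq:test}
\bigl|\beta\langle D,w\rangle\pm\langle D,Rw\rangle\bigr|\le\eta|w|.
\end{equation}
Here $Rw\in\cT$, $Rw\perp\cW$ and $|Rw|=\sqrt a\,|w|$. We claim that
\begin{equation}\label{eq:perp}
Rw\perp\cU\qquad\text{if }w\in\ell\cN+r\cN\text{ or }w\in\ell r\,\cU_1.
\end{equation}
Since $\ell^ir^j\cV\subset\cW$ for $i+j\ge2$, only $\ell\cV$ and $r\cV$ need to be checked. By~\eqref{eq:fix} and Lemma~\ref{lem:fock}(d), for mixing $\sigma$ the operator $\st^*\sigma\st'$ has range in the closed span of the spaces $\st^i\cV$. This span is orthogonal to $\cN$. For $\st=\ell$ it is also orthogonal to $r\,\cU_1$, since $r^*\ell^i\cV\subset\cF$. This proves~\eqref{eq:perp}.

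By Lemma~\ref{lem:strict}, we can choose $\delta>0$ so that $q=\mu(\{f_\mp\le\delta\})$ satisfies $q^2<\beta$. Let $Q_\ell$ and $Q_r$ be the spectral projections of $\ell+\ell^*$ and $r+r^*$ for the set $\{f_\mp\le\delta\}$. Then $D=Q_\ell Q_rD+O(\eta)$. Put $e_\ell=1-\ell\ell^*$ and $e_r=1-rr^*$. A unit vector in $\ker\ell^*$ has spectral measure $\mu$ for $\ell+\ell^*$. Hence
\begin{equation}\label{eq:angle}
\|e_\ell Q_\ell\|^2\le q,\qquad \|e_rQ_r\|^2\le q.
\end{equation}

\emph{The component in $\cN$.} Write $D_{\cN}=z+w$ with $z=e_\ell e_rD_{\cN}$. Then $w\in\ell\cN+r\cN$. By~\eqref{eq:test} and~\eqref{eq:perp}, $\beta|w|\le\sqrt{\beta(1-\beta)}\,|z|+\eta$. Combining this with~\eqref{eq:angle} gives
\[
\sqrt\beta\,|D_{\cN}|\le|z|+O(\eta)\le q|D_{\cN}|+O(\eta).
\]
Since $q<\sqrt\beta$, we get $D_{\cN}=O(\eta)$.

\emph{The component in $\cU_1$.} Take $w=(1-e_\ell)(1-e_r)D_{\cU_1}\in\ell r\,\cU_1$. By~\eqref{eq:perp}, $\langle D,Rw\rangle=\langle D_{\cN},Rw\rangle$. So~\eqref{eq:test} gives $w=O(\eta)$. On the other hand, two applications of~\eqref{eq:angle} give $|w|\ge(1-q)|D_{\cU_1}|-O(\eta)$. Thus $D_{\cU_1}=O(\eta)$.

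\emph{The component in $\cF$.} Write $D_{\cF}=\sum_{j\ge0}\ell^jc_j$ with $c_j\in\cC$, and test with $w=\sum_{j\ge2}\ell^jc_j'$. Here $Rw=\sum_j\ell(RF_*^j)c'_j$. By~\eqref{eq:fix} and~\eqref{eq:test},
\[
\sum_{j\ge2}|\beta c_j\mp g_jc_1|^2=O(\eta^2).
\]
By~\eqref{eq:g}, this means $D=u_0+f_\pm(\ell+\ell^*)u_1+O(\eta)$ with $u_0,u_1\in\cC$. Applying $f_\mp(\ell+\ell^*)$ shows that $u_0=O(\eta)$. We have proved that
\[
|D|^2-\frac{|P_{\cC}f_\pm(\ell+\ell^*)D|^2}{\int f_\pm^2\,d\mu}\le C\eta^2 .
\]

Finally, bound $\eta^2$ by three times the sum of the squares of its terms. This gives an inequality between quadratic forms in $(D,c,c')$. Replace $f_\pm$ by polynomials and $F_*$ by some $F_i$. The forms change by an arbitrarily small amount in norm, both in $\cH$ and, w.h.p., for actual matrices. Lemma~\ref{lem:transfer} now gives the theorem.
\end{proof}

\subsection{Large eigenvalues of admissible matrices}

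Theorem~\ref{thm:rigid} is a Frobenius norm estimate, whereas the SDP only controls traces. We bridge this gap by sampling, in the spirit of Maurey's empirical method. Let $\xi=(\xi_1,\dots,\xi_s)$ denote independent centered complex Gaussian vectors in $H$.

\begin{lemma}\label{lem:sample}
Suppose a set $\mathcal B$ of pairs $(G,\xi)$ has probability at most $e^{-2h}$ when the $\xi_i$ have covariance $\Pi$ and are independent of $G$. Then the following holds for $G$ outside a set of probability $e^{-h}$. For every $B\succeq0$ on $H$, samples with covariance $\Pi+B$ satisfy $(G,\xi)\in\mathcal B$ with probability at most $(s\tr B+1)/h$.
\end{lemma}
\begin{proof}
By Markov's inequality, for $G$ outside probability $e^{-h}$ the section of $\mathcal B$ has reference probability at most $e^{-h}$. The relative entropy of the new samples is $s(\tr B-\log\det(\Pi+B))\le s\tr B$. Apply the data processing inequality to the indicator of the section.
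\end{proof}

\begin{proposition}\label{prop:tail}
Let $A(G)$ be a centered Lipschitz Hermitian matrix on $H$, and fix $\delta,\gamma,C_0>0$. Then w.h.p., for all admissible $X$ and all $1\le j\le N$,
\[
\lambda_j\bigl(X^{1/2}(A-\delta\Pi)X^{1/2}\bigr)\le C\psi_j,\qquad \psi_j=(N/j)^{1/2+\gamma}+n^{-1/2}N/j.
\]
\end{proposition}
\begin{proof}
Choose a small constant $p>0$. Let $Q$ be a fixed subspace with $\dim Q\le pN$. The average of the $j$ largest eigenvalues of $QAQ$ has mean at most $\delta/4$ by~\eqref{eq:net}, and it is $O(\sqrt{N/j})$-Lipschitz. Hence
\begin{equation}\label{eq:bad}
\Pr\bigl(\lambda_j(QAQ)>\delta/2\bigr)\le2e^{-cjN}.
\end{equation}
If $\lambda_j(QAQ)\le\delta/2$ and $\|A\|\le C$, then $A-\delta\Pi\preceq C'(Q^\perp+Q_0)$ for a projection $Q_0$ of rank less than $j$. Weyl's inequality then gives
\begin{equation}\label{eq:weyl}
\lambda_{2j-1}\bigl(X^{1/2}(A-\delta\Pi)X^{1/2}\bigr)\le C'\lambda_j(Q^\perp XQ^\perp).
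\end{equation}
We will construct a suitable $Q$ from $s=\lfloor c'j\rfloor$ samples with covariance $\Pi+X$, where $c'>0$ is small. We may assume $j\le pN/8$, because for $j\asymp N$ the claim follows from $\tau(X)\le C_0$.

\emph{Removing heavy directions.} For mixing $\sigma$, the matrix $\sigma(\xi_1\xi_1^*)$ equals $\zeta\otimes\zeta'$ after its rows and columns are reordered. Here $\zeta$ is an $n_1\times n_2$ reshaping of $\xi_1$, and $\zeta'$ is an $n_2\times n_1$ reshaping of $\bar\xi_1$. We have $n_1n_2=n^d$ and $n_1,n_2\ge n$.

Each of the four matrices $\E\zeta\zeta^*$, $\E\zeta^*\zeta$, $\E\zeta'\zeta'^*$, $\E\zeta'^*\zeta'$ has trace $O(N)$. If its size is $n_i$, take the span of its top
\[
k_i=\bigl\lfloor\min\{p'n_i,\ jn^d/(n_i\log^2n)\}\bigr\rfloor
\]
eigenvectors, where $p'>0$ is small. Round this subspace to a fixed $n^{-d}$-net of the Grassmannian. On its complement the matrix has norm $O(N/k_i)$. Over all $\sigma$, there are only $\exp(O(jN/\log n))$ choices of rounded subspaces.

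Let $E$ be the intersection of $H_0$ with the tensor products of these complements, for the rows and the columns of every $\sigma$. Its codimension in $H$ is at most $pN/2$ if $p'$ is small.

\emph{Estimating $X$ on $E$.} For $s\ge1$ put
\[
\widetilde X=\omega\,E\,R\Bigl(\frac1s\sum_i\xi_i\xi_i^*-\Pi\Bigr)E.
\]
By admissibility, $EXE-\widetilde X$ is a bounded matrix plus a bounded combination of compressions of matrices $T/s$. Here $T=\sum_i(\zeta_i\otimes\zeta_i'-\E\,\zeta_i\otimes\zeta_i')$, with the heavy directions removed from each factor.

Write $\zeta=\sum_\nu x_\nu B_\nu$ and $\zeta'=\sum_\nu x_\nu B'_\nu$ with real standard Gaussians $x_\nu$. Gaussian decoupling allows us to make the two factors independent, at the cost of a factor $2$. The noncommutative Khintchine inequality~\cite[Section~9.8]{Pi} bounds the $2k$-th Schatten moment of a Gaussian series by a constant times the larger Schatten norm of the block row and block column of its coefficients. Applying it twice, as in~\cite{BLNH}, gives four block matrices.

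Each block matrix has squared Frobenius norm $O(sN^2)$. The two with both Gaussian indices on the same side have operator norm $O(N\sqrt{s/(k_1k_2)})$. The other two are block diagonal in $i$ and have norm $O(N/k_1+N/k_2)$. Now
\[
k_i\ge cn/\log^2n,\qquad k_1k_2\ge c\min\{N,\ jn^2/\log^4n\}.
\]
So all four operator norms are $O(s\Lambda)$, where $\Lambda=(N/j)^{1/2}+(N/j)n^{-1}\log^2n$. Therefore
\[
\E\tr(T^*T/s^2)^k\le C_k(N^2/s)\Lambda^{2k-2}.
\]
Take $k\ge\max\{3d,1/\gamma\}$. By Markov's inequality, with sampling probability at least $3/4$, the $j$-th singular value of $EXE-\widetilde X$ is $O((N/j)^{1/k}\Lambda)=O(\psi_j)$.

If $s=0$, then $j$ is bounded and we take $\widetilde X=0$. The same estimate follows from $E(R\Pi)E=0$ and
\[
\Bigl\|\sum B_\nu\otimes B'_\nu\Bigr\|\le\Bigl\|\sum B_\nu B_\nu^*\Bigr\|^{1/2}\Bigl\|\sum B_\nu'^*B'_\nu\Bigr\|^{1/2}=O(Nn^{-1}\log^2n).
\]

\emph{Choosing $Q$.} Let $Q$ be spanned by $H\ominus E$ and the top $\lfloor pN/2\rfloor$ eigenvectors of $\widetilde X$ on $E$. By Weyl's inequality and $\tau(X)\le C_0$, the remaining eigenvalues of $\widetilde X$ are at most $C\psi_j$. Thus $\lambda_j(Q^\perp XQ^\perp)=O(\psi_j)$.

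The subspace $Q$ depends only on $\xi$, $\omega$ and the rounded subspaces. Take a union bound in~\eqref{eq:bad} over the last two, and apply Lemma~\ref{lem:sample} with $h=cjN/3$. If $c'$ is small, then for $G$ outside probability $e^{-h}$ and for every admissible $X$, we have $\lambda_j(QAQ)\le\delta/2$ with sampling probability at least $3/4$. Some sample has both properties, and~\eqref{eq:weyl} applies. The exceptional probabilities sum to $o(1)$ over $j$.
\end{proof}

A second use of sampling extends Theorem~\ref{thm:rigid} to truncated matrices.

\begin{proposition}\label{prop:robust}
For each $\varepsilon>0$ there is $C_\varepsilon$ with the following property. Fix $K\ge1$, $t>0$, $c'\in\{0,-1\}$ and deterministic $M_0$ with $|M_0|=O(1)$. Then w.h.p., for all $\Sigma_0$-invariant $X\succeq0$ with $\tau((X-K)_+)\le t$, the matrix $D=\min(X,K)$ satisfies
\[
\dist(D,\R f_\pm(W))\le C\bigl(|f_\mp(W)D|+|P_\pm X-M_0-c'G|\bigr)+\varepsilon|D|+C_\varepsilon\sqrt{Kt}.
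\]
\end{proposition}
\begin{proof}
Let $B=(X-K)_+$. Draw $s=\lceil tN/K\rceil$ samples with covariance $\Pi+B/t$, and put
\[
\widetilde B=t\Bigl(\frac1s\sum_i\xi_i\xi_i^*-\Pi\Bigr),\qquad M(\xi)=M_0-P_\pm\widetilde B.
\]
Then $\E|\widetilde B-B|^2\le4t^2N/s\le4Kt$. So $|\widetilde B-B|\le4\sqrt{Kt}$ with probability at least $3/4$.

Let $\mathcal G(\xi)$ be the set of tensors for which (A) holds, $f_\pm(W)$ have their typical norms, and Theorem~\ref{thm:rigid} holds for the direction of $M(\xi)$. In that theorem we use an error parameter that is sufficiently small in terms of $K,t$ and the bound on $|M_0|$. Since the theorem allows any deterministic sequence, $\mathcal G(\xi)$ has probability at least $1/2$ for all $\xi$ when $n$ is large.

Gaussian isoperimetry and Lemma~\ref{lem:sample}, with $h=8sN$, now give the following w.h.p. For every $X$ as in the statement, with sampling probability at least $3/4$, some $G'\in\mathcal G(\xi)$ has $|G-G'|\le C\sqrt{t/K}$.

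Choose a sample with both properties. Apply Theorem~\ref{thm:rigid} at $G'$ to $\Pi_0D\Pi_0$, which is within $o(1)$ of $D$. Note that $P_\pm D-M(\xi)=P_\pm X-M_0+P_\pm(\widetilde B-B)$. By (A), passing from $G'$ to $G$ changes $f_\pm(W)$ by a matrix of operator norm at most $2\varepsilon$, plus a matrix of norm $|\cdot|\le C_\varepsilon\sqrt{t/K}$. Since $\|D\|\le K$, the total cost is $O(\varepsilon|D|)+C_\varepsilon\sqrt{Kt}$. Rescaling $\varepsilon$ finishes the proof.
\end{proof}

\section{Rank and spectrum of optimal solutions}\label{sec:rank}

\subsection{Approximate complementary slackness}

\begin{lemma}\label{lem:slack}
W.h.p., uniformly over feasible $X$ and dual solutions $Y$,
\[
\tr(f_+(W)X)=\alpha b\,(\kappa-\tr(GX))+o(1),\qquad \tau(f_-(W)Y)\le m_-(\val(G)-\kappa)+o(1).
\]
In particular $\val(G)=\kappa+o(1)$.
\end{lemma}
\begin{proof}
First let $A$ be Hermitian, equivariant and Lipschitz on $H_0$, with $|A|\to0$ in probability. We claim that $\tau(AX)\to0$ uniformly over admissible $X$.

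For $\delta>0$, the matrix $B=(A-\delta)_+$ has rank $o(N)$ w.h.p.\ and has mean $o(1)\Pi_0$. So $X^{1/2}(B-\E B-\delta\Pi)X^{1/2}$ has only $o(N)$ positive eigenvalues. By Proposition~\ref{prop:tail} their sum is $o(N)$. Hence $\tau(AX)\le2\delta C_0+o(1)$. The same applies to $-A$, which proves the claim.

Fix $\varepsilon>0$. Choose a polynomial $p=\sum_{j\ge2}p_jU_j$ uniformly close to $g$ on $[-2,2]$, and then a unit $F\in\cS_0$ close to $F_*$. Put $V=\sum_jp_j\widehat{F^j}$. By~\eqref{eq:cheb} and Lemma~\ref{lem:lip}, the claim applies to a Lipschitz approximation of $\Pi_0V\Pi_0-p(W_F)$. By~\eqref{eq:fix}, $\Pi_0(RV+a(W+bG))\Pi_0$ has small operator norm. Admissible matrices have negligible trace outside $H_0$. So for all admissible $X$,
\begin{equation}\label{eq:V}
\tau(VX)=\tau(g(W)X)+O(\varepsilon),\qquad \tau((RV)X)=-a\,\tau((W+bG)X)+O(\varepsilon).
\end{equation}

For feasible $X$ we have $\tr((RV)X)=(1-\alpha)\tr(VX)$. Then~\eqref{eq:V}, applied to $NX$, gives
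\[
\tr\bigl((g(W)+\alpha W)X\bigr)=-\alpha b\tr(GX)+O(\varepsilon).
\]
By~\eqref{eq:g}, this is the first assertion.

For the second, $\tau(JV)$, $\tau(GV)$ and $\tau(JG)$ all tend to zero, by~\eqref{eq:cheb}, Lemma~\ref{lem:fock} and concentration. So~\eqref{eq:dual} gives $\tau((PV)Y)=o(1)$ and $\tau(GY)=-1+o(1)$. Then~\eqref{eq:V} and~\eqref{eq:g} yield
\[
\tau(f_-(W)Y)=m_-\tau(Y)-(1-\alpha)b+O(\varepsilon).
\]
Finally $\tau(Y)\le\val(G)+o(1)$ by~\eqref{eq:J} and~\eqref{eq:JY}.

The left sides of both assertions are nonnegative, so $\val(G)\to\kappa$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

With rational parameters, we need only countably many of the preceding high-probability statements. Choose events $\Omega_n$ of probability tending to one, such that each statement holds on $\Omega_n$ for all large $n$. Take any sequence $G\in\Omega_n$.

For the lower sign, let $X$ be $N$ times a feasible point with objective $\val(G)-o(1)$. For the upper sign, let $X$ be a dual solution. In both cases $X$ is admissible. By Lemma~\ref{lem:slack},
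\begin{equation}\label{eq:hyp}
\tau(f_\mp(W)X)\to0,\qquad |P_\pm X-M_0-c'G|\to0,
\end{equation}
where $(M_0,c')$ is $(0,0)$ or $(\kappa P\Pi,-1)$, respectively. We show that $X$ is within $o(N)$ of a multiple of $f_\pm(W)$ in nuclear norm. Passing to a subsequence, we may assume that the spectral distribution of $X$ converges to a law $\nu$.

\emph{Step 1: no trace escapes to large eigenvalues.} Let $m=m_\mp$. By (A), take a Lipschitz approximation $B$ of $f_\mp(W)$ within $m/8$. Then $\E B\succeq\frac34m\Pi_0$ for large $n$. With $A=\E B-B$, we get
\[
\tfrac m2\Pi\preceq\bigl(A-\tfrac m8\Pi\bigr)+f_\mp(W)+m(\Pi-\Pi_0).
\]
Conjugate by $X^{1/2}$. The last two terms become positive semidefinite matrices of trace $o(N)$. Proposition~\ref{prop:tail} and Ky Fan's inequality give, for fixed $0<t<1$ and $0<\gamma<1/2$,
\[
\limsup_n\frac1N\sum_{j\le tN}\lambda_j(X)\le C_\gamma t^{1/2-\gamma}.
\]
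So the spectral distributions are uniformly integrable, and $\nu$ has finite moments of all orders less than two.

\emph{Step 2: the second moment is finite.} Let $D_K=\min(X,K)$, and put
\[
h(K)=\int\min(x,K)^2\,d\nu,\qquad T(K)=\int(x-K)_+\,d\nu.
\]
By~\eqref{eq:hyp}, $|f_\mp(W)D_K|^2\le CK\tau(f_\mp(W)X)\to0$. By Step~1, $\tau(X-D_K)\to T(K)$. Proposition~\ref{prop:robust} thus gives
\begin{equation}\label{eq:final}
\limsup_n\dist(D_K,\R f_\pm(W))\le\varepsilon\sqrt{h(K)}+C_\varepsilon\sqrt{KT(K)}.
\end{equation}
The projection of $D_K$ onto $\R f_\pm(W)$ is bounded uniformly in $K$, since $\tau(D_K)\le C_0$. Taking $\varepsilon=1/2$, we obtain $h(K)\le C+CKT(K)$ for $K\ge1$.

For $0<\gamma<1/2$, multiply this by $\gamma K^{-1-\gamma}$ and integrate over $K\ge1$. With $I_\gamma=\int_{x\ge1}x^{2-\gamma}\,d\nu$, the result is
\[
I_\gamma\le C+2C\gamma I_\gamma.
\]
Since $I_\gamma$ is finite by Step~1, it stays bounded as $\gamma\to0$. Hence $\int x^2\,d\nu<\infty$.

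\emph{Step 3: identification.} Now $h$ is bounded and $KT(K)\to0$. Let $K\to\infty$ and then $\varepsilon\to0$ in~\eqref{eq:final}. Since $N^{-1}\|\cdot\|_*\le|\cdot|$ on $H$, it follows that $X$ is within $o(N)$ of a multiple of $f_\pm(W)$ in nuclear norm.

For the primal program the trace determines the multiple. The sequence in $\Omega_n$ was arbitrary, so (iii) holds with
\[
\bar X=f_-(W)/\tr f_-(W).
\]
Part (ii) follows from Lemma~\ref{lem:slack} and the fact that the nuclear norm dominates the $\ell^1$ distance between ordered spectra. In particular every optimal solution has rank at least $(\rho-o(1))N$.

For a dual solution $Y$, the multiple stays away from zero because $\tau(GY)\to-1$. So $\rank Y\ge(1-\rho-o(1))N$. By~\eqref{eq:dual}, the two ranks sum to at most $N$. This proves (i). \qed

\subsection{Numerical values and perturbations}

With $\theta=2\cos\varphi$, the defining integrals become
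\[
\pi\alpha=\varphi-\sin\varphi\cos\varphi-\tfrac23\sin^3\varphi\cos\varphi,\qquad \pi(1-\rho)=\varphi-\sin\varphi\cos\varphi.
\]
Table~\ref{tab} lists the first cases. For fourth-order CPS tensors, the nonzero eigenvalues of $n^2X$ follow the quarter-circle law on $[0,3\pi/2]$.

\begin{table}[h]
\centering
\caption{Limiting rank fraction $\rho$ and optimal value $\kappa$ (decimals are rounded)}\label{tab}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
tensor & $N\sim$ & $\alpha$ & $\theta$ & $\rho$ & $\kappa$\\ \hline
CPS, order 4 & $n^2$ & $1/2$ & $0$ & $1/2$ & $1$\\
real symmetric, order 4 & $n^2/2$ & $1/3$ & $0.401$ & $0.627$ & $0.876$\\
CPS, order 6 & $n^3/2$ & $1/9$ & $1.058$ & $0.820$ & $0.701$\\ \hline
\end{tabular}
\end{table}

Stability answers the perturbation question of~\cite{FJL} negatively for Gaussian tensors of large dimension.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, for each $\varepsilon>0$ there is $\delta>0$ such that the following holds w.h.p. For every $E\in L$ with $\|E\|\le\delta$, possibly depending on $G$, every optimal solution of~\eqref{eq:sdp} for $G+E$ has rank at least $(\rho-\varepsilon)N$.
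\end{corollary}
\begin{proof}
Such a solution is within $2\delta$ of optimal for $G$. By the limiting spectrum, $\bar X$ stays at a positive nuclear norm distance from all matrices of rank less than $(\rho-\varepsilon)N$. Apply Theorem~\ref{thm:main}(iii).
\end{proof}

We close with a remark on scope. The results are asymptotic, for Gaussian tensors of fixed order, and the proof gives no rate of convergence. It does not locate the dimension at which rank-one solutions stop being typical. The experiments in~\cite{FJL} suggest that for fourth-order CPS tensors this transition has begun by $n=15$.

\end{document}
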